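# A Short Proof of Concentration for One-Shot Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main concentration theorem of Koyuncu (2026), which concerns the share of a Gamma sample held by its largest entries. A deterministic inequality reduces this share to two weighted frequencies of a single event, and one Chernoff computation controls both. We use no normal approximation, sample quantile estimate, or separate bound on the denominator. The resulting inequality has explicit constants, holds for every sample size and every deviation, and omits the $n^{-1/2}$ term of the original.

## 1 Introduction

One-shot magnitude pruning lowers the cost of a neuron by deleting a fixed fraction of its smallest weights. For an isotropic weight vector, the surviving energy is a ratio of sums of Gamma order statistics. The main technical result of Koyuncu (2026), Theorem 2.1 there, states that this ratio concentrates at a constant and gives a finite-sample rate. That constant then enters the paper's analysis of early exit and of deep networks.

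The difficulty is that both the pruning cutoff and the normalization depend on the sample. The original proof conditions on the cutoff and applies the Berry–Esseen theorem, which calls for a series of estimates on truncated Gamma laws. Shorter arguments are known for unnormalized trimmed sums (Prashanth et al., 2019; Colbrook & Stepaniants, 2026). These still have to control the random cutoff, and they leave the denominator to be treated afterwards.

Our approach is to normalize first. If positive numbers sum to one, the $j$th largest is at most $1/j$. The cost of moving the cutoff is therefore bounded deterministically, wherever the cutoff lies. This leads to two contributions:

- **A short proof.** The theorem follows from two lemmas, each proved in a few lines. The only concentration tool is Markov's inequality, and the Gamma law enters the estimate through one integral.
- **An explicit bound.** We obtain the theorem at full strength, without its polynomial error term or its restrictions on the sample size and the deviation.

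Section 2 states the result and explains the argument, and Section 3 discusses its scope. Appendix A contains the complete proofs. Appendix B compares them with earlier work.

## 2 Concentration for Static Neurons

Fix a pruning rate $q\in(0,1)$. Let $G_1,\ldots,G_n$ be independent copies of $G\sim\mathrm{Gamma}(s,\theta)$, where $s>0$ is the shape and $\theta>0$ the scale, and sort them as $G_{(1)}\le\cdots\le G_{(n)}$. Let $\omega_q$ satisfy $\mathbb P(G\le\omega_q)=q$. The retained share and its population counterpart are

$$
\Xi_n\triangleq\frac{G_{(\lceil qn\rceil+1)}+\cdots+G_{(n)}}{G_1+\cdots+G_n},
\qquad
\tau_q\triangleq\frac{\mathbb E[G\,\mathbf 1\{G>\omega_q\}]}{\mathbb E[G]},
$$

where an empty sum is zero. Splitting $\mathbb E[G]$ at $\omega_q$, or inserting the Gamma density, gives the two forms used by Koyuncu (2026):

$$
\tau_q=\left(1+\frac{q\,\mathbb E[G\mid G\le\omega_q]}{(1-q)\,\mathbb E[G\mid G\ge\omega_q]}\right)^{-1}
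=\frac{\Gamma(s+1,\omega_q/\theta)}{\Gamma(s+1)}.
$$

**Theorem 2.1.** *Let $b\triangleq2+3/s$. For every $n\ge1$ and every $\epsilon>0$,*

$$
\mathbb P\bigl(|\Xi_n-\tau_q|\ge\epsilon\bigr)\le4\exp\left(-\frac{(1-q)^2}{18\,b}\,n\epsilon^2\right).\tag{1}
$$

*In particular, $\Xi_n\to\tau_q$ in probability.*

The original theorem bounds the same probability by $C_0n^{-1/2}+4\exp(-C_1n\epsilon^2)$ for $0<\epsilon\le C_2$ and $n\ge C_3/\epsilon$, with constants depending on $(q,s,\theta)$. It follows from (1) with $C_1=(1-q)^2/(18b)$ and any positive $C_0,C_2,C_3$.

To see the idea, put $p\triangleq1-q$ and prune at the fixed level $\omega_q$. This keeps a random number $N$ of entries, which hold a share $R$ of the total. Both pruning rules keep the largest entries, so they differ only in how many they keep. The entries on which they disagree are the smallest of those kept by the more generous rule. This gives, for every sample,

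$$
|\Xi_n-\tau_q|\le|R-\tau_q|+\frac1p\left|\frac Nn-p\right|+\frac1{pn}.\tag{2}
$$

No order statistics remain on the right. Moreover, $R$ and $N/n$ are both frequencies of the event $\{G_i>\omega_q\}$, the first with weights $G_i$ and the second with equal weights. One two-sided bound for weighted frequencies, used twice, yields (1).

For the application to pruning, let $\mathbf w_{\mathrm p}$ be the unit vector $\mathbf w$ with its $\lceil qn\rceil$ smallest-magnitude coordinates set to zero, and let $\widetilde{\mathbf w}_{\mathrm p}\triangleq\mathbf w_{\mathrm p}/\|\mathbf w_{\mathrm p}\|$. The next statement is a quantitative form of Corollary 2.2 of Koyuncu (2026).

**Corollary 2.2.** *Let $\mathbf w$ be uniform on $\mathbb S^{n-1}$ with $n\ge1/(1-q)$, and take $(s,\theta)=(\tfrac12,2)$ in $\tau_q$. With $c\triangleq(1-q)^2/144$, for every $\epsilon>0$,*

$$
\mathbb P\bigl(|\mathbf w^\top\mathbf w_{\mathrm p}-\tau_q|\ge\epsilon\bigr)\le4e^{-cn\epsilon^2},
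\qquad
\mathbb P\bigl(|\mathbf w^\top\widetilde{\mathbf w}_{\mathrm p}-\sqrt{\tau_q}|\ge\epsilon\bigr)\le4e^{-c\tau_qn\epsilon^2}.
$$

*Consequently, $\mathbb E[(\mathbf w^\top\widetilde{\mathbf w}_{\mathrm p}-\sqrt{\tau_q})^2]\le4/(c\tau_qn)$.*

Thus the cosine similarity has standard deviation $O(n^{-1/2})$. This upper bound matches the rate observed numerically by Koyuncu (2026).

## 3 Conclusions

**Scope of the assumptions.** The proof needs only a positive variable $G$, a level $\omega_q$ with $\mathbb P(G\le\omega_q)=q$, and a number $b\ge2$ such that $W=G/\mathbb E[G]$ satisfies $\mathbb E[W^2e^{W/b}]\le b$. Such a $b$ exists whenever $G$ has a finite exponential moment, since the left side then tends to $\mathbb E[W^2]$ as $b\to\infty$. Hence (1) holds, with this $b$, for every continuous positive law with an exponential moment.

**Summary and open directions.** Pruning a fixed fraction and pruning at a fixed level retain shares that differ by at most the relative difference of their counts. This fact and one Chernoff bound prove the concentration theorem. We have not optimized the dependence of the exponent on $q$, and we have not revisited the early-exit or deep-network theorems of Koyuncu (2026).

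## References

Brown, D. B. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters*, 35:722–730, 2007.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

Colbrook, M. J. and Stepaniants, G. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

Goldie, C. M. Convergence theorems for empirical Lorenz curves and their inverses. *Advances in Applied Probability*, 9:765–791, 1977.

Gribonval, R., Cevher, V., and Davies, M. E. Compressible distributions for high-dimensional statistics. arXiv:1102.1249, 2011.

Kagrecha, A., Nair, J., and Jagannathan, K. Distribution oblivious, risk-aware algorithms for multi-armed bandits with unbounded rewards. arXiv:1906.00569, 2019.

Koyuncu, E. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.

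Lorenz, M. O. Methods of measuring the concentration of wealth. *Publications of the American Statistical Association*, 9:209–219, 1905.

Mhammedi, Z., Guedj, B., and Williamson, R. C. PAC-Bayesian bound for the conditional value at risk. arXiv:2006.14763, 2020.

Prashanth L. A. and Bhat, S. P. A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709, 2019.

Prashanth L. A., Jagannathan, K., and Kolla, R. K. Concentration bounds for CVaR estimation: The cases of light-tailed and heavy-tailed distributions. arXiv:1901.00997, 2019.

Wang, Y. and Gao, F. Deviation inequalities for an estimator of the conditional value-at-risk. *Operations Research Letters*, 38:236–239, 2010.

## A Proofs of the Concentration Results

### A.1 Two auxiliary results

The first lemma bounds the effect of keeping the wrong number of entries.

**Lemma A.1.** *Let $x_1\ge\cdots\ge x_n\ge0$ sum to one, and put $L(j)\triangleq x_1+\cdots+x_j$, with $L(0)=0$. For every real $t\in(0,n]$ and every $j\in\{0,\ldots,n\}$,*

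$$
|L(\lfloor t\rfloor)-L(j)|\le\frac{|j-t|+1}{t}.
$$

*Proof.* For integers $0\le u<v\le n$, the difference $L(v)-L(u)$ is the sum of the $v-u$ smallest among $v$ numbers whose total is at most one. Hence

$$
0\le L(v)-L(u)\le\frac{v-u}{v}.\tag{3}
$$

Let $m=\lfloor t\rfloor$. If $j>m$, then $j>t$, and (3) gives the bound $(j-m)/j\le(j-t+1)/t$. If $j<m$, it gives $1-j/m\le1-j/t$. If $j=m$, the difference is zero. ∎

The second lemma is a Chernoff bound for a weighted frequency. The weight may depend on the event being counted.

**Lemma A.2.** *Let $(W_i,I_i)$, $1\le i\le n$, be independent copies of a pair $(W,I)$ with $W>0$ and $I\in\{0,1\}$. Suppose that, for some $b>0$,*

$$
\mathbb E[W]=1,\qquad\mathbb E[W^2e^{W/b}]\le b.\tag{4}
$$

*Put $a\triangleq\mathbb E[WI]$. Then, for every $\delta>0$,*

$$
\mathbb P\left(\left|\frac{\sum_iW_iI_i}{\sum_iW_i}-a\right|\ge\delta\right)\le2e^{-n\delta^2/(2b)}.
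$$

*Proof.* Replacing $I$ by $1-I$ exchanges the two tails, so it suffices to bound the upper tail by $e^{-n\delta^2/(2b)}$. We may assume $a+\delta\le1$, since that tail is otherwise empty.

The upper tail is the event $\sum_iY_i\ge0$, where $Y_i\triangleq W_i(I_i-a-\delta)$. We have $\mathbb E[Y_i]=-\delta$ and $|Y_i|\le W_i$. Take $\lambda=\delta/b\le1/b$. The Taylor bound $e^y\le1+y+\tfrac12y^2e^{|y|}$ and (4) give

$$
\mathbb E[e^{\lambda Y_i}]\le1-\lambda\delta+\frac{\lambda^2b}{2}=1-\frac{\delta^2}{2b}.
$$

By Markov's inequality and independence, $\mathbb P(\sum_iY_i\ge0)\le(\mathbb E[e^{\lambda Y_1}])^n\le e^{-n\delta^2/(2b)}$. ∎

### A.2 Proof of Theorem 2.1

Put $p=1-q$, $I_i=\mathbf 1\{G_i>\omega_q\}$, $N=\sum_iI_i$, and $R=\sum_iG_iI_i/\sum_iG_i$.

**Step-1:** We remove the order statistics. Let $x_1\ge\cdots\ge x_n$ be the numbers $G_i/(G_1+\cdots+G_n)$ in decreasing order. Since $n-\lceil qn\rceil=\lfloor pn\rfloor$, we have $\Xi_n=L(\lfloor pn\rfloor)$. The entries above $\omega_q$ are the $N$ largest, so $R=L(N)$. Lemma A.1 with $t=pn$ and $j=N$, followed by the triangle inequality, gives (2).

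**Step-2:** We check (4) for the two weights, with $b=2+3/s$. For $W=1$, it holds because $e^{1/b}\le e^{1/2}<2<b$. For $W=G/(s\theta)\sim\mathrm{Gamma}(s,1/s)$, we have $\mathbb E[W]=1$ and

$$
\mathbb E[W^2e^{W/b}]
=\frac{s^s}{\Gamma(s)}\int_0^\infty w^{s+1}e^{-(s-1/b)w}\,\mathrm dw
=\frac{s+1}{s}\left(1-\frac1{2s+3}\right)^{-(s+2)}
\le\frac{2s+3}{s}=b.
$$

Here we used Bernoulli's inequality $\bigl(1-\frac1{2s+3}\bigr)^{s+2}\ge1-\frac{s+2}{2s+3}=\frac{s+1}{2s+3}$.

**Step-3:** We combine the bounds. Set $\delta=p\epsilon/3$, so that the right side of (1) is $4e^{-n\delta^2/(2b)}$. If $n\delta<1$, then $n\delta^2<1$, so this quantity exceeds $4e^{-1/4}>1$ and (1) is trivial.

Suppose then that $1/n\le\delta$. By Lemma A.2 for the two weights of Step-2, outside an event of probability at most $4e^{-n\delta^2/(2b)}$ we have both

$$
|R-\tau_q|<\delta\qquad\text{and}\qquad|N/n-p|<\delta.
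$$

In that case (2) gives $|\Xi_n-\tau_q|<\delta+2\delta/p\le\epsilon$. This proves (1). ∎

### A.3 Proof of Corollary 2.2

As in Koyuncu (2026), write $\mathbf w=\mathbf z/\|\mathbf z\|$ with $\mathbf z$ standard Gaussian. The variables $G_i=z_i^2$ are independent and $\mathrm{Gamma}(\tfrac12,2)$, so $b=8$. The condition on $n$ ensures $\mathbf w_{\mathrm p}\ne\mathbf 0$, and

$$
\mathbf w^\top\mathbf w_{\mathrm p}=\|\mathbf w_{\mathrm p}\|^2=\Xi_n,\qquad\mathbf w^\top\widetilde{\mathbf w}_{\mathrm p}=\sqrt{\Xi_n}.
$$

The first tail bound is (1). The second follows from $|\sqrt{\Xi_n}-\sqrt{\tau_q}|\le|\Xi_n-\tau_q|/\sqrt{\tau_q}$. Integrating the second bound against $2\epsilon\,\mathrm d\epsilon$ over $(0,\infty)$ gives the mean-square estimate. ∎

## B Related Work

**Lorenz curves and the limiting constant.** The quantity $1-\Xi_n$ is an ordinate of the empirical Lorenz curve (Lorenz, 1905), and (3) is an instance of the classical convexity of that curve. The convergence $\Xi_n\to\tau_q$ is covered by Goldie (1977). In the language of sparse approximation, it is also covered by Proposition 1 of Gribonval et al. (2011). These are asymptotic results.

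**Conditional value-at-risk.** Up to scaling and rounding, the numerator of $\Xi_n$ is an empirical conditional value-at-risk. Deviation bounds for bounded variables are due to Brown (2007), Wang & Gao (2010), and Kagrecha et al. (2019). Counting the observations beyond the population quantile, and using the monotonicity of averages of the largest observations, are familiar devices in that literature.

For unbounded variables, Prashanth et al. (2019) go through concentration of the sample quantile, Prashanth & Bhat (2019) through the Wasserstein distance, and Mhammedi et al. (2020) through auxiliary empirical means. An exponential bound for $\Xi_n$ can also be assembled from two-sided results of this kind and a Gamma tail bound. Our contribution is therefore the short direct proof with its explicit constant, and we do not claim the exponential rate as a new phenomenon.

**Trimmed sums.** The closest elementary argument we know appears in the treatment of row deletion by Colbrook & Stepaniants (2026). They compare an unnormalized trimmed sum with the sum below a population quantile, apply Hoeffding's inequality to that sum and to its count, and then add or remove observations to correct the count. A further application of Hoeffding's inequality bounds the size of the observations moved. Adapting this to $\Xi_n$ would also require a tail bound for the total and an estimate for the quotient.

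Our proof shares the comparison with the population quantile. It makes that comparison after normalizing, so (3) replaces the probabilistic bound on the moved observations. The two quantities that remain are then instances of one lemma. The table lists what each route to the theorem requires.

| Route | Random quantities controlled | Main tools |
|---|---|---|
| Koyuncu (2026) | Sample quantile; conditional sums on both sides of it | Conditional independence, Berry–Esseen, Hoeffding, truncated moment and derivative estimates |
| Prashanth et al. (2019), adapted to the ratio | Sample quantile; sum of excesses; total | Local density bound, sub-exponential tail bounds, quotient estimate |
| Colbrook & Stepaniants (2026), adapted to the ratio | Counts at two levels; truncated sum; total | Hoeffding, Gamma tail bound, quotient estimate |
| This paper | Count and share at one level | Inequality (3), one Chernoff computation |

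**Exponential moments.** Lemma A.2 is a routine use of the method of Chernoff (1952), proved here for completeness. Clearing the denominator to turn an event about a ratio into an event about a sum is also standard, and it appears in the first step of the proof of Koyuncu (2026).
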